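\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{A square-root law for primal-dual distance bounds\\ and for the extended propagation criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $N(d,d^\perp)$ for the length of a shortest binary linear code with minimum distance at least $d$ and dual distance at least $d^\perp$. Write $M(\ell,k)$ for the fewest variables of a Boolean function satisfying the extended propagation criterion $EPC(\ell)$ of order $k$. We prove that $N(d,d^\perp)=2d+\Theta(\sqrt d)$ for every fixed $d^\perp\geq5$, and that $M(\ell,k)=2k+\Theta(\sqrt k)$ for every fixed $\ell\geq4$. The minimum in $M(\ell,k)$ is over all Boolean functions, and it is asymptotically half of what the Kurosawa--Satoh design uses. For dual distance three the square-root law fails: $N(d,3)\leq2d+O(d^{2/5}\log^{3/5}d)$ for all $d\geq2$. Still, outside a set of $d$ of arbitrarily small density, the excess over $2d$ has order at least $d^{1/4}$ for $d^\perp=3$ and at least $d^{1/3}$ for $d^\perp=4$. The exact exponents in these two cases remain open.
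\end{abstract}

\section{Introduction}

How short can a binary linear code be if both the code and its dual must have large minimum distance? Matsumoto, Kurosawa, Itoh, Konno and Uyematsu \cite{mkiku} introduced the function $N(d,d^\perp)$, the least length at which minimum distance $d$ and dual distance $d^\perp$ can be reached together.

Their motivation came from block ciphers. A Boolean function satisfies $EPC(\ell)$ of order $k$ \cite{pre90,pre91} if flipping any nonempty set of at most $\ell$ input bits flips the output with probability exactly $1/2$, even after $k$ input bits have been fixed. The question raised in \cite{mkiku} is how few variables such a function can have. We call this number $M(\ell,k)$. The design of Kurosawa and Satoh \cite{ks} turns a code of length $n$ into a function of $2n$ variables, and gives
\begin{equation}
M(\ell,k)\leq2N(k+1,\ell+1).\label{eq:ks}
\end{equation}
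Carlet \cite{carlet} extended the design to nonlinear codes, and Chen, Ma and Li \cite{cml} obtained vectorial functions from algebraic geometry codes.

The paper \cite{mkiku} gives several lower bounds on $N(d,d^\perp)$, an upper bound of Gilbert--Varshamov type, and exact values for small parameters. It leaves a tight upper bound as an open problem. Kohnert \cite{kohnert} and Bouyukliev and Jacobsson \cite{bj} extended the tables by computer. For fixed $d^\perp$, the upper bound of \cite{mkiku} yields $2d+O(\sqrt{d\log d})$. Dual BCH codes remove the logarithm, but only near the special distances at which they exist.

We determine the leading term of both functions, and the order of the second term, when the smaller parameter is fixed and not too small. Logarithms are to base two. For $a\geq b\geq1$ put
\[
\omega(a,b)=\min\{b,\ \log(2a/b)\}.
\]

\begin{theorem}\label{th:N}
There is an absolute constant $c_0$ such that, for all $d\geq d^\perp\geq5$,
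\[
\tfrac16\sqrt{d\,d^\perp}\ \leq\ N(d,d^\perp)-2d\ \leq\ c_0\sqrt{d\,d^\perp\,\omega(d,d^\perp)}.
\]
In particular, $N(d,d^\perp)=2d+\Theta(\sqrt d)$ for every fixed $d^\perp\geq5$.
\end{theorem}

\begin{theorem}\label{th:M}
Let $K=\max\{k,\ell\}$ and $\kappa=\min\{k,\ell\}$. There is an absolute constant $c_1$ such that, whenever $\kappa\geq4$,
\[
\tfrac16\sqrt{k\ell}\ \leq\ M(\ell,k)-2K\ \leq\ c_1\sqrt{k\ell\,\omega(K,\kappa)}.
\]
In particular, $M(\ell,k)=2k+\Theta(\sqrt k)$ for every fixed $\ell\geq4$. For $\kappa\in\{2,3\}$ the upper bound still holds, and $M(\ell,k)\geq2K+1$.
\end{theorem}

The lower bound in Theorem~\ref{th:M} assumes nothing about the degree of the function or the way it is built. In contrast, the lower bounds of \cite{mkiku} concern one design method. For fixed $\ell\geq2$ that method needs $(4+o(1))k$ variables, and the true minimum is $(2+o(1))k$.

Dual distances three and four behave differently. Simplex and first order Reed--Muller codes give $N(d,3)\leq2d-1$ and $N(d,4)\leq2d$ when $d\geq2$ is a power of two. One might expect the excess over $2d$ to stay very small for all $d$, or else to be of order $\sqrt d$ for typical $d$. For dual distance three, neither is true. Let $\bar d$ be the least power of two that is at least $d$.

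\begin{theorem}\label{th:small}
\begin{enumerate}
\item[(a)] $N(d,3)\leq2d+O(d^{2/5}\log^{3/5}d)$ for all $d\geq2$.
\item[(b)] For every $\delta>0$ there is $c>0$ such that $N(d,3)\geq2d+c\,d^{1/4}$ for all $d$ outside a set of upper density at most $\delta$.
\item[(c)] $N(d,4)\geq2d+(d/2)^{1/3}-1$ whenever $\bar d-d\geq2d^{2/3}$. This condition holds on a set of density one.
\end{enumerate}
\end{theorem}

We build on the following earlier work. Theorem~\ref{th:N} rests on classical tools, namely Weil's estimate and the linear programming bound \cite{mrrw}; the additional step is to reach every length. The lower bound in Theorem~\ref{th:M} treats a Boolean function as a quantum state, a viewpoint due to Danielsen, Gulliver and Parker \cite{dgp}. Theorem~\ref{th:small}(a) takes disjoint unions of Denniston's maximal arcs \cite{denniston}. Parts (b) and (c) are related to work on the second eigenvalue of dense graphs \cite{balla,ihringer,rst,zhang,jmtz}, which we describe where it is used.

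Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:up} contains the constructions. Section~\ref{sec:low} proves the lower bounds and deduces the three theorems. Section~\ref{sec:con} lists what remains open. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The Hamming weight of $x$ is $\wt(x)$, and $V(n,t)=\sum_{i=0}^t\binom ni$. An $[n,m,d]$ code is a binary linear code of length $n$ and dimension $m$ whose nonzero words have weight at least $d$. Thus $N(d,d^\perp)$ is the least $n$ for which some $[n,m,d]$ code with $0<m<n$ has dual distance at least $d^\perp$. The function $N$ is symmetric, and nondecreasing in each argument.

For real functions on $\F_2^m$ we write
\[
\widehat F(u)=\sum_xF(x)(-1)^{u\cdot x},\qquad (F*G)(x)=\sum_yF(y)G(x+y).
\]
For a set or multiset $S$ we put $\widehat S(u)=\sum_{x\in S}(-1)^{u\cdot x}$.

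\subsection{Codes as sets of columns}

Let $S$ be a multiset of $n$ vectors of $\F_2^m$, viewed as the columns of a matrix. The word $(u\cdot x)_{x\in S}$ has weight $(n-\widehat S(u))/2$. For $d\geq1$, the matrix therefore generates an $[n,m,d]$ code if and only if
\begin{equation}
\widehat S(u)\leq n-2d\quad\text{for all }u\neq0.\label{eq:dict}
\end{equation}
Note that this bound is one-sided. The dual distance is the least size of a nonempty collection of columns with sum zero. It is at least three exactly when $S$ is a set of distinct nonzero vectors.

\subsection{$EPC(\ell)$ of order $k$}

A Boolean function $g$ on $\F_2^n$ is \emph{$k$-resilient} if it stays balanced whenever at most $k$ variables are fixed. By \cite{xm}, this is equivalent to $\sum_x(-1)^{g(x)+b\cdot x}=0$ for all $b$ with $\wt(b)\leq k$. Put $D_af(x)=f(x)+f(x+a)$. A function $f$ is \emph{bent} if $D_af$ is balanced for every $a\neq0$. An example is $x_1x_2+\dots+x_{m-1}x_m$ on $\F_2^m$, with $m$ even.

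\begin{definition}[\cite{pre90,pre91}]
A function $f:\F_2^n\to\F_2$ satisfies $EPC(\ell)$ of order $k$ if every $D_af$ with $1\leq\wt(a)\leq\ell$ is $k$-resilient. For $k,\ell\geq1$, let $M(\ell,k)$ be the least $n\geq\max\{k,\ell\}$ for which such an $f$ exists.
\end{definition}

\section{Upper bounds}\label{sec:up}

\subsection{Bound based on the Gilbert--Varshamov argument}

It is shown in \cite{mkiku} that an $[n,m,d]$ code with dual distance at least $d^\perp$ exists if
\begin{equation}
\frac{2^m-1}{2^n-1}\sum_{i=1}^{d-1}\binom ni+\frac{2^{n-m}-1}{2^n-1}\sum_{i=1}^{d^\perp-1}\binom ni<1.\label{eq:gv}
\end{equation}
We first put this in closed form.

\begin{proposition}\label{pr:gv}
Let $d\geq d^\perp\geq2$ and $L=d^\perp\log(2d/d^\perp)$. Then $N(d,d^\perp)\leq2d+\lceil60\sqrt{dL}\,\rceil$.
\end{proposition}

\begin{proof}
Put $s=\lceil60\sqrt{dL}\,\rceil$ and $n=2d+s$. Since $d^\perp\leq L\leq2d$, we have $n\leq180d$. Hoeffding's inequality \cite{hoeffding} gives $V(n,d)\leq2^ne^{-s^2/(2n)}\leq2^ne^{-10L}$. Also $V(n,d^\perp)\leq(en/d^\perp)^{d^\perp}\leq600^L$. Hence $V(n,d)V(n,d^\perp)\leq2^{n-3}$.

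Choose $m$ with $2V(n,d^\perp)\leq2^m<4V(n,d^\perp)$. Then $0<m<n$, and both terms on the left of Eq.~(\ref{eq:gv}) are less than $1/2$.
\end{proof}

\subsection{Bound based on dual BCH codes}

We use Weil's estimate \cite[Theorem 5.38]{ln}: if $q$ is a power of two and $P\in\F_q[x]$ has odd degree $e$, then
\begin{equation}
\Bigl|\sum_{x\in\F_q}(-1)^{\Tr P(x)}\Bigr|\leq(e-1)\sqrt q,\label{eq:weil}
\end{equation}
where $\Tr$ is the trace to $\F_2$. We juxtapose subcodes of dual BCH codes, one for each binary digit of the desired length. Juxtapositions of dual BCH codewords also occur in \cite{kss}. In our construction the minimum distance is guaranteed for every choice of subcodes, so the choice can be spent on the dual distance.

\begin{theorem}\label{th:bch}
For all $d\geq2$ and $t\geq1$ we have $N(d,2t+1)\leq(\sqrt{2d}+120t)^2+1$.
\end{theorem}

\begin{proof}
Let $L$ be the least even integer with $L\geq(\sqrt{2d}+120t)^2$. Write $L=\sum_{j\in J}2^j$, where $J\subseteq\{1,\dots,r\}$ and $r=\lfloor\log L\rfloor$. Put $m=2t(r+1)+1\leq5tr$. For $j\in J$ let $t_j=\lceil m/j\rceil$ and
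\[
B_j=\{(x,x^3,\dots,x^{2t_j-1}):x\in\F_{2^j}\setminus\{0\}\}\subseteq W_j=\F_{2^j}^{\,t_j}.
\]
The space $W_j$ has dimension at least $m$ over $\F_2$. Choose surjective $\F_2$-linear maps $\phi_j:W_j\to\F_2^m$ independently and uniformly. Let $S$ be the multiset of all $\phi_j(y)$ with $j\in J$ and $y\in B_j$. Its size $n=L-|J|$ is at most the claimed bound.

Let $u\neq0$. The functional $y\mapsto u\cdot\phi_j(y)$ is nonzero. On $B_j$ it therefore equals $\Tr P(x)$ for a polynomial $P$ of odd degree at most $2t_j-1$ with $P(0)=0$. By Eq.~(\ref{eq:weil}), it takes the value $1$ at least $2^{j-1}-(m/j)2^{j/2}$ times. Since $r/(r-i)\leq i+1$ for $0\leq i<r$,
\[
\sum_{j=1}^r\frac{2^{j/2}}j\leq\frac{2^{r/2}}r\sum_{i\geq0}(i+1)2^{-i/2}\leq\frac{12\sqrt L}r.
\]
So the word indexed by $u$ has weight at least $L/2-60t\sqrt L\geq d$, for every choice of the maps.

Now fix a nonempty set of at most $2t$ positions, and an index $j$ such that some of them belong to $B_j$. Let $w$ be the sum of the corresponding elements of $B_j$. Then $w\neq0$. Otherwise, by squaring, the power sums of exponents $1,\dots,2t$ of at most $2t$ distinct nonzero field elements would all vanish, and a Vandermonde matrix would be singular.

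By symmetry, $\phi_j(w)$ is distributed as the image of a uniform nonzero vector under a fixed surjection. It thus takes any given value with probability at most $1/(2^m-1)$. Conditioning on the other maps, we see that the chosen columns sum to zero with at most this probability. There are at most $n^{2t}<2^{m-1}$ sets of positions to consider. Hence some choice of the maps gives dual distance at least $2t+1$.
\end{proof}

\begin{corollary}\label{co:up}
$N(d,d^\perp)\leq2d+O\bigl(\sqrt{d\,d^\perp\omega(d,d^\perp)}\bigr)$, uniformly for $d\geq d^\perp\geq2$.
\end{corollary}

\begin{proof}
If $\log(2d/d^\perp)\leq d^\perp$, use Proposition~\ref{pr:gv}. Otherwise $t=\lfloor d^\perp/2\rfloor\leq\frac12\log d\leq\sqrt d$, and Theorem~\ref{th:bch} bounds the excess by $O(d^\perp\sqrt d)$.
\end{proof}

\subsection{Dual distance three}

For a set $S$ of $n$ vectors filling at most half of the space, the mean square of $\widehat S(u)$ over $u\neq0$ is of order $n$. To go below $\sqrt n$ in Eq.~(\ref{eq:dict}), we must make all the large values negative. The following sets have this property at every size.

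\begin{theorem}\label{th:three}
For every $n\geq2$ there are an even $m$ and a set $S$ of $n$ distinct nonzero vectors in $\F_2^m$ such that
\[
\widehat S(u)\leq O(n^{2/5}\log^{3/5}n)\quad\text{for all }u\neq0.
\]
\end{theorem}

\begin{proof}
Let $r\geq2$ be the least integer with $n\leq r(2^r-1)(2^{4r}-1)$. By minimality, $r2^{5r}=O(n)$. Put $p=2^r$ and $q=p^2$. We work in $\F_{q^2}\times\F_q$, which has dimension $m=6r$ over $\F_2$. With $\psi(z)=(-1)^{\Tr z}$ for $z\in\F_q$, its characters are
\[
(w,z)\mapsto\psi(b^qw+bw^q+cz),\qquad(b,c)\in\F_{q^2}\times\F_q.
\]
For nonzero $h\in\F_q$ define
\[
Q_h=\{(w,\,w^{q+1}/h):w\in\F_{q^2}\setminus\{0\}\}.
\]
These sets are pairwise disjoint, avoid zero, and have $q^2-1$ elements each. For $(b,c)\neq(0,0)$ we claim that
\begin{equation}
\widehat Q_h(b,c)=\begin{cases}-1&\text{if }c=0,\\-1-q\,\psi(h\,b^{q+1}/c)&\text{if }c\neq0.\end{cases}\label{eq:Q}
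\end{equation}
The first case is clear. In the second, put $\alpha=c/h$ and complete the square:
\[
\alpha w^{q+1}+b^qw+bw^q=\alpha(w+b/\alpha)^{q+1}+b^{q+1}/\alpha.
\]
The norm $w\mapsto w^{q+1}$ takes each nonzero value in $\F_q$ exactly $q+1$ times. Hence $\sum_{w\in\F_{q^2}}\psi(\alpha w^{q+1})=1-(q+1)=-q$. Removing the term $w=0$ from the original sum gives Eq.~(\ref{eq:Q}).

If $U$ is an $\F_2$-subspace of $\F_q$, then $\sum_{h\in U\setminus\{0\}}\psi(h\xi)\geq-1$ for every $\xi$. Therefore, whatever the size of $U$,
\begin{equation}
\sum_{h\in U\setminus\{0\}}\widehat Q_h(b,c)\leq q\quad\text{for all }(b,c)\neq(0,0).\label{eq:arc}
\end{equation}

Write $n=a(q^2-1)+\rho$ with $0\leq\rho<q^2-1$, so that $a\leq r(p-1)$. Every integer from $0$ to $2^i-2$ is a sum of at most $i$ numbers of the form $2^e-1$ with $1\leq e<i$. This follows by induction on $i$: for $i\geq2$, the integer $2^i-2$ is twice $2^{i-1}-1$, and from a smaller integer we subtract $2^{i-1}-1$ if possible. Using also up to $r$ copies of $p-1$, we obtain
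\[
a=\sum_{i=1}^j(2^{e_i}-1),\qquad j\leq2r,\quad1\leq e_i\leq r.
\]
The field $\F_q$ has $p+1>2r$ one-dimensional $\F_p$-subspaces, and any two meet only in zero. Choose $\F_2$-subspaces $U_1,\dots,U_j$ of dimensions $e_1,\dots,e_j$ inside different ones. Let $H$ be the set of their nonzero elements. Then $|H|=a$, and there is a nonzero $h_0\notin H$. By Eq.~(\ref{eq:arc}), the set $S_0=\bigcup_{h\in H}Q_h$ satisfies $\widehat S_0(u)\leq2rq$ for $u\neq0$.

If $\rho=0$, take $S=S_0$. Otherwise let $R$ be a uniformly random $\rho$-element subset of $Q_{h_0}$. For $u\neq0$, the mean of $\widehat R(u)$ is at most $q$ by Eq.~(\ref{eq:Q}). Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives
\[
\Pr\bigl[\widehat R(u)>q+3q\sqrt r\,\bigr]\leq e^{-9q^2r/(2\rho)}\leq e^{-9r/2}<2^{-m}.
\]
So some $R$ avoids all these events, and we take $S=S_0\cup R$. In both cases $|S|=n$, and for $u\neq0$
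\[
\widehat S(u)\leq6rq=6r^{3/5}(r2^{5r})^{2/5}=O(n^{2/5}\log^{3/5}n).\qedhere
\]
\end{proof}

\begin{remark}
For a single subspace $U$, the set in Eq.~(\ref{eq:arc}) is essentially the cone over a Denniston arc \cite{denniston}. Adjusting a length with several subspaces goes back to Solomon and Stiffler \cite{ss}, and maximal arcs were combined in \cite{lr} for codes in which columns may repeat. Here columns must be distinct. We ensure this by placing the $U_i$ in a spread of $\F_q$. That limits each piece to about $q^{5/2}$ vectors and produces the exponent $2/5$.
\end{remark}

\subsection{From codes to Boolean functions}

The factor two in Eq.~(\ref{eq:ks}) can be avoided by a simple composition. Linear maps are a standard means of obtaining resilience \cite{zz} and propagation properties \cite{szz}. Here one generator matrix provides both.

\begin{proposition}\label{pr:half}
Let $G$ generate an $[n,m,k+1]$ code with dual distance at least $\ell+1$ and with $m$ even. If $g$ is bent on $\F_2^m$, then $f(x)=g(Gx)$ satisfies $EPC(\ell)$ of order $k$ on $\F_2^n$. Consequently, for all $k,\ell\geq1$,
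\[
M(\ell,k)\leq N(k+1,\ell+2).
\]
\end{proposition}

\begin{proof}
Let $1\leq\wt(a)\leq\ell$. Then $Ga\neq0$, so $D_{Ga}g$ is balanced. Hence $(-1)^{D_{Ga}g(y)}$ is a linear combination of the characters $(-1)^{u\cdot y}$ with $u\neq0$. Substituting $y=Gx$ expresses $(-1)^{D_af(x)}$ through characters $(-1)^{(G^{\mathsf T}u)\cdot x}$. Each $G^{\mathsf T}u$ is a nonzero codeword and has weight above $k$. So $D_af$ is $k$-resilient.

For the last claim, take a code attaining $N(k+1,\ell+2)$. Its dimension is at least two, since it has two distinct nonzero columns. If the dimension is odd, shorten the code in one position. The dimension drops by one, the minimum distance does not drop, and the dual distance drops by at most one.
\end{proof}

For example, the $[16,8,5]$ code with dual distance five in \cite{mkiku} gives $EPC(4)$ of order $4$ on $16$ variables, where Eq.~(\ref{eq:ks}) gives $32$.

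\begin{remark}
For fixed $\ell$, we can also demand either high degree or bentness and keep $2k+O(\sqrt k)$ variables. Take $g$ quadratic, and start from a slightly larger order.

Adding the monomial $x_1\cdots x_r$ to $f$ lowers the order by at most $r$, so degree $\lceil\sqrt k\,\rceil$ is available for large $k$.

Alternatively, puncture the code if necessary to make $n$ even, and add $\sum_iy_ix_{2i-1}x_{2i}$ to $f$. This lowers the order by at most $\ell$. The Pfaffian of the resulting alternating form is multilinear in the $y_i$ and contains the monomial $\prod_iy_i$. It is therefore nonzero for some binary $y$, and the function is then bent.
\end{remark}

\section{Lower bounds}\label{sec:low}

\subsection{Dual distance at least five}

The next lemma is a form of the linear programming bound \cite{mrrw} just outside the Plotkin range (see also \cite{tiet}). We state it for functions, so that it can be applied where no code is present.

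\begin{lemma}\label{le:lp}
Let $n,t\geq1$ and $d\geq2t+1$. Suppose that $F:\F_2^n\to\mathbb R$ satisfies
\begin{equation}
F\geq0,\quad\widehat F\geq0,\quad F(0)=1,\quad F(x)=0\text{ for }0<\wt(x)<d,\quad\widehat F(0)\geq V(n,t).\label{eq:F}
\end{equation}
Then $n\geq2d+\sqrt{2d(t-1)}-t$.
\end{lemma}

The proof is in Appendix~\ref{ap:lp}.

\begin{corollary}\label{co:lowN}
If $t\geq1$ and $d\geq2t+1$, then $N(d,2t+1)\geq2d+\sqrt{2d(t-1)}-t$.
\end{corollary}

\begin{proof}
Let $F$ be the indicator function of a code $C$ attaining $N(d,2t+1)$. Then $\widehat F$ is $|C|$ times the indicator function of $C^\perp$. The Hamming bound for $C^\perp$ gives $|C|\geq V(n,t)$, so Eq.~(\ref{eq:F}) holds.
\end{proof}

\subsection{Arbitrary Boolean functions}

The same bound holds for every Boolean function. Following \cite{dgp}, we regard $(-1)^f$ as a quantum state. Its translates span a space that detects phase errors, and $F$ will be a weight enumerator of this space in the style of Shor and Laflamme \cite{sl}. Only linear algebra is needed.

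\begin{theorem}\label{th:lowM}
Let $k,\ell\geq2$, $d=\max\{k,\ell\}+1$ and $t=\lfloor\min\{k,\ell\}/2\rfloor$. Then
\[
M(\ell,k)\geq2d+\sqrt{2d(t-1)}-t.
\]
\end{theorem}

\begin{proof}
On real functions on $\F_2^n$, define symmetric operators by
\[
(X_a\varphi)(x)=\varphi(x+a),\qquad(Z_b\varphi)(x)=(-1)^{b\cdot x}\varphi(x).
\]
They commute up to sign. If $f$ satisfies $EPC(\ell)$ of order $k$, the unit vector $\varphi=2^{-n/2}(-1)^f$ satisfies
\begin{equation}
\langle\varphi,Z_bX_a\varphi\rangle=0\quad\text{whenever }\wt(a)\leq\ell,\ \wt(b)\leq k,\ (a,b)\neq(0,0).\label{eq:state}
\end{equation}
For $a\neq0$ this is the resilience of $D_af$. For $a=0$ it holds because $\varphi^2$ is constant.

From now on we use only that $\varphi$ is a unit vector satisfying Eq.~(\ref{eq:state}). The orthogonal map $\varphi\mapsto2^{-n/2}\widehat\varphi$ interchanges $X_a$ and $Z_a$, and hence the roles of $k$ and $\ell$. We may therefore assume $\ell\leq k$.

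By Eq.~(\ref{eq:state}), the $V=V(n,t)$ vectors $X_a\varphi$ with $\wt(a)\leq t$ are orthonormal. Let $\Pi$ be the matrix of the orthogonal projection onto their span. Since
\[
\langle X_a\varphi,Z_bX_{a'}\varphi\rangle=\pm\langle\varphi,Z_bX_{a+a'}\varphi\rangle,
\]
we have $\Pi Z_b\Pi=0$ for $0<\wt(b)\leq k$. Define
\[
F(b)=\frac1V\operatorname{tr}\bigl((\Pi Z_b\Pi)^2\bigr)=\frac1V\sum_{x,y}\Pi(x,y)^2(-1)^{b\cdot(x+y)}.
\]
The first expression shows that $F\geq0$, that $F(0)=1$, and that $F(b)=0$ for $0<\wt(b)<d$. The second gives
\[
\widehat F(u)=\frac{2^n}V\sum_x\Pi(x,x+u)^2\geq0.
\]
By the Cauchy--Schwarz inequality, $\widehat F(0)\geq(\operatorname{tr}\Pi)^2/V=V$. Lemma~\ref{le:lp} now applies.
\end{proof}

\subsection{Dual distance four}

For $d^\perp\in\{3,4\}$, Corollary~\ref{co:lowN} gives only $2d-1$. To get more we use the fact that the size of a linear code is a power of two.

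In this subsection and the next, $S\subseteq\F_2^m\setminus\{0\}$ is the column set of an $[n,m,d]$ code with dual distance at least three, and
\[
v=2^m,\qquad\lambda=n-2d,\qquad\sigma=-\min_u\widehat S(u).
\]
Since $0\notin S$ and $S$ has no repeated elements,
\begin{equation}
\sum_u\widehat S(u)=0,\qquad\sum_u\widehat S(u)\widehat S(u+w)=v\,\widehat S(w)\quad\text{for all }w.\label{eq:mom}
\end{equation}
In particular $0<\sigma\leq n$. By Eqs.~(\ref{eq:dict}) and (\ref{eq:mom}), $n+(v-1)\lambda\geq0$. As $n\leq v-1$, we obtain
\begin{equation}
\lambda\geq0\quad\text{or}\quad v=n+1=2d.\label{eq:sign}
\end{equation}

The following lemma is a special case of the cube-root bound for dense regular graphs, found by Balla \cite{balla}, Ihringer \cite{ihringer}, and R\"aty, Sudakov and Tomon \cite{rst}. We prove it in the explicit form that we need.

\begin{lemma}\label{le:cube}
Suppose that $v\geq4d$, and put $\gamma=1-4d/v$. Then $\gamma\sigma\leq\lambda(\lambda+1)$ and $2\gamma^2d\leq(\lambda+1)^3$.
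\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:sign}), $\lambda\geq0$. Choose $w$ with $\widehat S(w)=-\sigma$; necessarily $w\neq0$. By Eq.~(\ref{eq:mom}),
\[
\sum_u\bigl(\lambda-\widehat S(u)\bigr)\bigl(\lambda-\widehat S(u+w)\bigr)=v(\lambda^2-\sigma).
\]
The terms $u=0$ and $u=w$ each equal $-2d(\lambda+\sigma)$, and all other terms are nonnegative. Hence $(v-4d)\sigma\leq v\lambda^2+4d\lambda$, which gives the first inequality. Similarly,
\[
\sum_u\bigl(\lambda-\widehat S(u)\bigr)\bigl(\sigma+\widehat S(u)\bigr)=v(\lambda\sigma-n).
\]
The term $u=0$ is $-2d(\sigma+n)\geq-4dn$, and all other terms are nonnegative. So $\gamma n\leq\lambda\sigma$. Together these give $2\gamma^2d\leq\gamma^2n\leq\lambda^2(\lambda+1)$.
\end{proof}

\begin{theorem}\label{th:four}
For all $d\geq2$,
\[
N(d,4)\geq2d-1+\min\Bigl\{(d/2)^{1/3},\ \sqrt{(\bar d-d)/3}\Bigr\}.
\]
\end{theorem}

\begin{proof}
No three elements of $S$ sum to zero. For $x\in S$ the sets $S$ and $S+x$ are thus disjoint, and $v\geq2n$. Since $n\geq2$, Eq.~(\ref{eq:sign}) gives $n\geq2d$. So $v\geq4d$, and therefore $v\geq4\bar d$.

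If $v\geq8\bar d$, then $\gamma\geq1/2$ and Lemma~\ref{le:cube} gives $(\lambda+1)^3\geq d/2$.

Otherwise $v=4\bar d$ and $\gamma=(\bar d-d)/\bar d$. The absence of triples with sum zero means that $\sum_u\widehat S(u)^3=0$. Hence
\[
n^3=-\sum_{u\neq0}\widehat S(u)^3\leq\sigma\sum_{u\neq0}\widehat S(u)^2=\sigma n(v-n).
\]
Since $n\geq2d>\bar d$, we get $\sigma\geq\bar d/3$. Lemma~\ref{le:cube} then gives $(\lambda+1)^2\geq(\bar d-d)/3$.
\end{proof}

\subsection{Dual distance three}

Now $S$ may fill more than half of the space, and then Lemma~\ref{le:cube} need not apply. We use a stability statement for the complement of $S$.

\begin{lemma}\label{le:stab}
For every $\delta>0$ there is $\eta>0$ with the following property. Let $0\in T\subseteq\F_2^m$ and $v=2^m$. Let $\lambda\geq0$ be an integer such that $\widehat T\geq-\lambda$ everywhere and $\lambda(\lambda+1)\leq\eta\sqrt v$. Then $T$ differs from a subspace in at most $\delta v$ elements.
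\end{lemma}

R\"aty, Sudakov and Tomon \cite{rst} conjectured an analogous statement for all regular graphs. Zhang \cite{zhang} proved it with any exponent below $1/4$ in place of $1/4$; see also \cite{jmtz}, and \cite{sanders} for earlier work on abelian groups. Their theorem would give the next result with $d^{1/4-o(1)}$ and a larger exceptional set. Appendix~\ref{ap:stab} gives a short direct proof of the lemma.

Let $\mathcal E=\{1\}\cup\{1-2^{-j}:j\geq0\}$.

\begin{theorem}\label{th:lowthree}
For every $\varepsilon>0$ there is $c>0$ such that $N(d,3)\geq2d-1+c\,d^{1/4}$ whenever $d/\bar d$ is at distance at least $\varepsilon$ from $\mathcal E$.
\end{theorem}

\begin{proof}
The hypothesis implies $d\leq(1-\varepsilon)\bar d$. In particular $d$ is not a power of two, so Eq.~(\ref{eq:sign}) gives $\lambda\geq0$. Thus $v>2d$, and $v\geq2\bar d$.

If $v\geq4\bar d$, then $\gamma\geq\varepsilon$. Lemma~\ref{le:cube} gives $\lambda+1\geq(2\varepsilon^2d)^{1/3}$, which suffices if $c\leq(2\varepsilon^2)^{1/3}$.

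Let $v=2\bar d$, and suppose that $\lambda+1<c\,d^{1/4}$. The complement $T$ of $S$ contains zero and satisfies $\widehat T\geq-\lambda$. Moreover
\[
\lambda(\lambda+1)\leq c^2\sqrt v,\qquad\frac{|T|}v=1-\frac d{\bar d}-\frac\lambda v,\qquad0\leq\frac\lambda v\leq c.
\]
Take $\eta$ from Lemma~\ref{le:stab} with $\delta=\varepsilon/2$, and require $c^2\leq\eta$ and $c<\varepsilon/2$. Then $|T|/v$ is within $\varepsilon/2$ of some $2^{-j}$. So $d/\bar d$ is at distance less than $\varepsilon$ from $\mathcal E$, a contradiction.
\end{proof}

\subsection{Proofs of the main theorems and comparison}

\begin{proof}[Proof of Theorems~\ref{th:N} and \ref{th:M}]
For $2\leq t\leq d/2$ we have
\[
\sqrt{2d(t-1)}-t\geq(1-2^{-1/2})\sqrt{dt}\geq\tfrac16\sqrt{3dt}.
\]
The lower bound in Theorem~\ref{th:N} follows from Corollary~\ref{co:lowN} with $t=\lfloor(d^\perp-1)/2\rfloor\geq d^\perp/3$. The lower bounds in Theorem~\ref{th:M} follow from Theorem~\ref{th:lowM}, where $t\geq\kappa/3$; the case $t=1$ gives $2K+1$.

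The upper bound in Theorem~\ref{th:N} is Corollary~\ref{co:up}. By Proposition~\ref{pr:half}, $M(\ell,k)\leq N(K+2,\kappa+2)$. Since $\omega(K+2,\kappa+2)\leq2\omega(K,\kappa)$ for $\kappa\geq2$, the same corollary gives the upper bound in Theorem~\ref{th:M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
For (a), apply Theorem~\ref{th:three} with $n=2d+\lceil c_2d^{2/5}\log^{3/5}d\rceil$, where $c_2$ is a large constant. Then Eq.~(\ref{eq:dict}) holds for all large $d$. The remaining values of $d$ affect only the implied constant.

For (b), the $\varepsilon$-neighborhood of $\mathcal E$ is a finite union of intervals of total length $O(\varepsilon\log(1/\varepsilon))$. Counting between consecutive powers of two, we find that the integers $d$ with $d/\bar d$ in this neighborhood have upper density $O(\varepsilon\log(1/\varepsilon))$. Apply Theorem~\ref{th:lowthree} with $\varepsilon$ small. Then halve $c$ and discard finitely many $d$.

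Part (c) follows from Theorem~\ref{th:four}, since $\sqrt{2/3}>2^{-1/3}$. Only $O(X^{2/3})$ integers $d\leq X$ violate its condition.
\end{proof}

Table~\ref{tab} collects the results for fixed dual distance.

\begin{table}[ht]
\caption{Orders of the bounds on $N(d,d^\perp)-2d$ for fixed $d^\perp$ and large $d$}\label{tab}
\centering
\begin{tabular}{|c||c|l||c|c|}\hline
$d^\perp$&lower bound&range of the lower bound&upper bound (all $d$)&upper bound from \cite{mkiku}\\\hline\hline
$3$&$d^{1/4}$&$d/\bar d$ bounded away from $\mathcal E$&$d^{2/5}\log^{3/5}d$&$\sqrt{d\log d}$\\
$4$&$d^{1/3}$&$\bar d-d\geq2d^{2/3}$&$\sqrt d$&$\sqrt{d\log d}$\\
$\geq5$&$\sqrt d$&all $d$&$\sqrt d$&$\sqrt{d\log d}$\\\hline
\end{tabular}
\end{table}

\begin{remark}
The first two lower bounds in the table depend on linearity. If a Hadamard matrix of order $2d\geq4$ exists, its rows and their complements form a code of length $2d$, in general nonlinear, with distance $d$ and dual distance four.

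The first of them also has no analogue for $M(2,k)$. Let $2k+3$ be a prime congruent to $1$ modulo $4$, and consider the adjacency matrix of the Paley graph of that order. Every row, and every sum of two distinct rows, has weight at least $k+1$. The quadratic form of this graph therefore shows that $M(2,k)\leq2k+3$.
\end{remark}

\section{Conclusion}\label{sec:con}

For fixed $d^\perp\geq5$ and fixed $\ell\geq4$, the functions $N(d,d^\perp)$ and $M(\ell,k)$ are now known up to a constant factor in the second term. To this precision, composing a bent function with a generator matrix is an optimal design among all Boolean functions.

Two problems remain. First, the coefficient of $\sqrt d$ is only located between constant multiples of $\sqrt{d^\perp}$ and $d^\perp$. This reflects the familiar gap between the linear programming bound and dual BCH codes. Second, for typical $d$ the exponent of $N(d,d^\perp)-2d$ lies in $[1/4,2/5]$ when $d^\perp=3$ and in $[1/3,1/2]$ when $d^\perp=4$. We have determined neither exponent.

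\appendices

\section{Proof of Lemma~\ref{le:lp}}\label{ap:lp}

Suppose first that $t=1$. With $e_1,\dots,e_n$ the unit vectors,
\[
0\leq\sum_i\widehat F(e_i)=\sum_xF(x)(n-2\wt(x))\leq n+(\widehat F(0)-1)(n-2d).
\]
Since $\widehat F(0)-1\geq n$, this forces $n\geq2d-1$, as claimed.

Let $t\geq2$. We first show that $n>5t$. Let $B$ be the indicator function of the ball of radius $t$ about zero. Since $B*B$ is supported on weights at most $2t<d$,
\[
V(n,t)=\sum_xF(x)(B*B)(x)=2^{-n}\sum_u\widehat F(u)\widehat B(u)^2\geq2^{-n}V(n,t)^3.
\]
So $V(n,t)^2\leq2^n$. If $n\leq5t$, split the coordinates into at most $t$ blocks of sizes $1\leq n_i\leq5$. Then $V(n,t)^2\geq\prod_i(n_i+1)^2>\prod_i2^{n_i}=2^n$, a contradiction.

We now use the eigenfunction form of the linear programming argument \cite{ft,ns}. Put $(A\phi)(x)=\sum_i\phi(x+e_i)$. Let $\phi$ equal $\sqrt{n-t+2}$ on vectors of weight $t-2$, equal $\sqrt{t-1}$ on vectors of weight $t-1$, and vanish elsewhere. Counting neighbors shows that
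\[
A\phi\geq\mu\phi\ \text{ pointwise},\qquad\mu=\sqrt{(t-1)(n-t+2)}.
\]
Put $s=\max\{n-2d,\,t-1\}$. We claim that $\mu-s\leq t$, and we may assume $s\leq\mu$.

The function $P=(A\phi-s\phi)*\phi$ is nonnegative, and $P(0)\geq(\mu-s)\sum_x\phi(x)^2$. Its transform
\[
\widehat P(x)=(n-2\wt(x)-s)\,\widehat\phi(x)^2
\]
is nonpositive for $\wt(x)\geq d$. Therefore
\[
V(n,t)P(0)\leq\sum_u\widehat F(u)P(u)=\sum_xF(x)\widehat P(x)\leq\widehat P(0)\leq(n-s)V(n,t-1)\sum_x\phi(x)^2,
\]
where the last step is the Cauchy--Schwarz inequality. Comparing consecutive binomial coefficients gives $V(n,t)\geq\frac{n-t+1}tV(n,t-1)$. Since $n-s\leq n-t+1$, the claim follows.

Finally, $n>5t$ gives $\mu^2\geq(t-1)(4t+3)>(2t-1)^2$. So $s\geq\mu-t>t-1$, which means that $s=n-2d$. In particular $n-t+2\geq2d$, and
\[
n-2d\geq\mu-t\geq\sqrt{2d(t-1)}-t.
\]
This proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{le:stab}}\label{ap:stab}

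Choose $0<\epsilon\leq1/4$ with $48\epsilon^2\leq\delta$, and put $J=\lceil32/\epsilon^2\rceil$. Choose $\eta>0$ so that
\begin{equation}
\eta^2/\epsilon^2<\tfrac12(3/32)^J.\label{eq:eta}
\end{equation}
Write $\chi_u(x)=(-1)^{u\cdot x}$ and $\|h\|^2=v^{-1}\sum_xh(x)^2$. Let
\[
f=1_T+\lambda1_{\{0\}}=\sum_u\pi(u)\chi_u,\qquad\pi(u)=\frac{\widehat T(u)+\lambda}v\geq0.
\]
As in \cite{zhang}, we start from the identity $1_T^2=1_T$. It gives $f^2=f+\lambda(\lambda+1)1_{\{0\}}$, and hence
\begin{equation}
(\pi*\pi)(u)=\pi(u)+\lambda(\lambda+1)/v\leq\pi(u)+\eta/\sqrt v.\label{eq:idem}
\end{equation}

\emph{Step 1: Functions with coefficients dominated by $\pi$ are almost bounded by one.} Let $\mathcal K$ be the compact set of real functions $\sum_ua(u)\chi_u$ with $|a(u)|\leq\pi(u)$ for all $u$. By Eq.~(\ref{eq:idem}) and Parseval's identity, a product of two members of $\mathcal K$ is within distance $\eta$ of $\mathcal K$.

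Fix $h\in\mathcal K$ and let $E=\{x:|h(x)|\geq1+\epsilon\}$. Let $g\in\mathcal K$ maximize $\alpha=\|g1_E\|$. Then
\[
(1+\epsilon)\alpha\leq\|hg1_E\|\leq\alpha+\eta.
\]
Thus $|E|/v\leq\|h1_E\|^2\leq\alpha^2\leq\eta^2/\epsilon^2$.

Apply this to $h=\sum_u\xi_u\pi(u)\chi_u$, where the $\xi_u$ are independent uniform signs. For each $x$, the value $h(x)$ is distributed as $R=\sum_u\xi_u\pi(u)$. Averaging over the signs and using Eq.~(\ref{eq:eta}), we get
\begin{equation}
\Pr[R\geq1+\epsilon]<\tfrac12(3/32)^J.\label{eq:tail}
\end{equation}

\emph{Step 2: A few coefficients carry almost all of $f$.} Let $\Lambda$ index the $J$ largest values of $\pi$, or all of them if $v\leq J$. With probability at least $2^{-J-1}$ we have $R\geq\sum_{u\in\Lambda}\pi(u)$. By Eq.~(\ref{eq:tail}), this sum is less than $1+\epsilon$. Every $u\notin\Lambda$ therefore satisfies $\pi(u)^2\leq4/J^2\leq\epsilon^2/(2J)$.

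Suppose that $\sum_{u\notin\Lambda}\pi(u)^2\geq\epsilon^2$. We can then greedily form $J$ disjoint blocks of indices, on each of which the sum of $\pi(u)^2$ lies between $\epsilon^2/(2J)$ and $\epsilon^2/J$. The part $Y$ of $R$ coming from one block is symmetric and satisfies $\mathbb EY^4\leq3(\mathbb EY^2)^2$. The Paley--Zygmund inequality gives $\Pr[Y^2\geq\frac14\mathbb EY^2]\geq3/16$, and hence
\[
\Pr\bigl[Y\geq\epsilon/\sqrt{8J}\,\bigr]\geq3/32.
\]
The part of $R$ outside the blocks is nonnegative with probability at least $1/2$. By independence, $R\geq\epsilon\sqrt{J/8}\geq2$ with probability at least $\frac12(3/32)^J$. This contradicts Eq.~(\ref{eq:tail}).

We conclude that $f_0=\sum_{u\in\Lambda}\pi(u)\chi_u$ satisfies $\|f-f_0\|<\epsilon$ and $f_0(0)<5/4$.

\emph{Step 3: Finding the subspace.} Summing the inequalities $(1-\chi_u(x))(1-\chi_u(y))\geq0$ over $u\in\Lambda$ with weights $\pi(u)$ gives
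\[
f_0(x+y)\geq f_0(x)+f_0(y)-f_0(0).
\]
Put $A=\{x:f_0(x)\geq3/4\}$ and $U=A+A$. Then $f_0\geq1/4$ on $U$. Since $f$ is integer valued, at least $1$ on $T$, and zero off $T$, each of the sets $T\setminus A$, $U\setminus A$ and $U\setminus T$ is contained in
\[
E'=\{x:|f(x)-f_0(x)|\geq1/4\}.
\]
Moreover $|E'|\leq16\epsilon^2v$.

If $|A|\leq32\epsilon^2v$, then $|T|\leq48\epsilon^2v\leq\delta v$, and the subspace $\{0\}$ will do.

Otherwise $A$ is nonempty. It contains zero, where $f_0$ is largest, so $A\subseteq U$. Also $|U|<\frac32|A|$. We finish with a standard small-doubling argument. For $x=a+a'\in U$ with $a,a'\in A$,
\[
|A\cap(A+x)|=|(A+a)\cap(A+a')|\geq2|A|-|U|>|A|/2.
\]
For any $x,y\in U$ the sets $A+x$ and $A+y$ therefore meet, which means that $x+y\in U$. So $U$ is a subspace. Its symmetric difference with $T$ lies in $E'$ and has at most $\delta v$ elements.\hfill$\square$

\end{document}
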